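# The Critical Learning Rate for Reinforcement Learning Metropolis–Hastings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reinforcement Learning Metropolis–Hastings (RLMH) tunes a state-dependent proposal by policy gradient while the sampler runs. Its existing guarantee of ergodicity needs a summable learning rate and a target with lighter than exponential tails. We determine how large the learning rate may be, as a function of the tails. For tails $\exp(-\|x\|^a)$ with $0<a<1$, the critical order is $n^{-2(1-a)/(2-a)}$. Below a small multiple of this rate, RLMH is ergodic however the gradient is estimated, and its total variation error is at most of the order of the learning rate. Above a large multiple, it can escape to infinity. One formula gives the critical order for tails ranging from nearly polynomial to nearly exponential. The convergence result also covers Langevin proposals with a learned position-dependent step size, when the score of the target is bounded.

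## 1 Introduction

An adaptive Markov chain Monte Carlo (MCMC) algorithm must change its transition kernel fast enough to learn, yet slowly enough to sample the right distribution. The balance is delicate when the proposal is an expressive function of the current state. This is the situation in RLMH, introduced by Wang, Chen, Kanagawa and Oates (2025), where a neural network trained by policy gradient supplies the proposal mean.

The main theorem of that paper shows that RLMH is ergodic for every estimate of the policy gradient, subject to two substantial restrictions. The learning rate $(\alpha_n)$ must be summable, which excludes the schedules of stochastic approximation and can halt the policy short of an optimum. The target must also decay faster than every exponential.

This paper relaxes both restrictions and identifies the trade-off between them. Section 2 attaches a rate $\alpha_n^\star$ to the tails of the target. Section 3 shows that RLMH converges when $\alpha_n\le c\,\alpha_n^\star$, with quantitative error bounds, and that it can be transient when $\alpha_n\ge C\alpha_n^\star$. The original theorem is recovered as a special case.

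### 1.1 Related Work

We review the closest convergence results, and then the sources of our techniques.

#### 1.1.1 Convergence of Adaptive MCMC

Roberts and Rosenthal (2007) reduce ergodicity to diminishing adaptation and containment. Containment is usually checked with one Lyapunov function shared by all the kernels. Wang et al. (2025) do this with a geometric drift condition. Atchadé and Fort (2010) use a polynomial drift condition and treat adaptive symmetric random walks on Weibull-type targets. Brown and Rosenthal (2024) obtain rates under a shared subgeometric drift condition. For state-dependent policies and heavy tails we show that such conditions can fail, even though the algorithm converges at suitable learning rates (Remark 2).

Other approaches fix the kernel outside a compact set and bound the jumps (Craiu et al., 2015), or take tightness of the adaptive process as a hypothesis (Chotard, 2026). Fort, Moulines and Priouret (2011) allow the mixing of the kernels to deteriorate, and verify their conditions through a shared drift function. Wang et al. (2026) extend RLMH to Langevin proposals, leaving aside its ergodicity under continued adaptation. We know of no earlier matching upper and lower bounds on the admissible learning rate in terms of the tails.

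#### 1.1.2 Sources of the Techniques

Weak Poincaré inequalities are due to Röckner and Wang (2001) and were developed for MCMC by Andrieu et al. (2023). Our multiscale smoothing of the parameter is inspired by information-theoretic chaining (Asadi, Abbe and Verdú, 2018; Zhou, Tian and Liu, 2022) and by commutator estimates for mollifiers (DiPerna and Lions, 1989). We also use the cone argument of Jarner and Hansen (2000), a positivity argument of Baxendale (2005), and the Poisson equation decomposition of Andrieu and Moulines (2006). The counterexample is a ratchet, in the spirit of Reimann (2002) and of the walks in changing environments of Amir et al. (2020).

## 2 Methods

Let $p$ be a positive probability density on $\mathbb R^d$, and write $\pi(\mathrm dx)=p(x)\,\mathrm dx$. The norm of $L^r(\pi)$ is $\|\cdot\|_r$, the Euclidean norm is $\|\cdot\|$, and $\hat x=x/\|x\|$.

### 2.1 RLMH with Projection

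Let $\Theta\subset\mathbb R^m$ be compact and convex, with Euclidean projection $\Pi$. For $\theta\in\Theta$, let $P_\theta$ be the Metropolis–Hastings kernel with target $p$ and proposal density $q_\theta(y|x)$. Given $x_0$, $\theta_0$ and a clipping threshold $\tau>0$, RLMH iterates
$$x_{n+1}\sim P_{\theta_n}(x_n,\cdot),\qquad \theta_{n+1}=\Pi(\theta_n+\alpha_ng_n),\qquad \|g_n\|\le\tau .$$
The clipped gradient estimate $g_n$ may depend arbitrarily on everything generated so far, including $x_{n+1}$. We call such a choice a *gradient rule*. The projection is our only change to the original algorithm, and it can be made inactive when $(\alpha_n)$ is summable.

The policy $\phi_\theta:\mathbb R^d\to\mathbb R^d$ is measurable and, for some $B<\infty$ and all $x,\theta,\vartheta$, satisfies
$$\|\phi_\theta(x)-x\|\le B,\qquad \|\phi_\theta(x)-\phi_\vartheta(x)\|\le B\|\theta-\vartheta\|.\tag{1}$$
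Two kinds of proposal are considered.

**Laplace.** Here $q_\theta(y|x)\propto\exp(-\|\Sigma^{-1/2}(y-\phi_\theta(x))\|_{\ell^1})$ for a fixed positive definite $\Sigma$, as in Wang et al. (2025).

**Gaussian.** Here $q_\theta(\cdot|x)=\mathcal N(\phi_\theta(x),\Sigma_\theta(x))$, where $\Sigma_\theta$ is measurable, $B^{-1}I\preceq\Sigma_\theta(x)\preceq BI$, and $\|\Sigma_\theta(x)-\Sigma_\vartheta(x)\|\le B\|\theta-\vartheta\|$. In this case only, we also assume that $\nabla\log p$ is bounded.

The Gaussian case includes the proposal $\mathcal N(x+h_\theta(x)G_0^{-1}\nabla\log p(x),\,2h_\theta(x)G_0^{-1})$ of Wang et al. (2026), provided the step size $h_\theta(x)$ is bounded above and away from zero, and is Lipschitz in $\theta$ uniformly in $x$.

### 2.2 Tails and the Critical Rate

**Definition 1 (Critical rate).** A *tail function* is a non-increasing $C^1$ map $\lambda:[1,\infty)\to(0,\infty)$ such that $R\lambda(R)$ is non-decreasing and unbounded. Put $U(R)=\int_1^R\lambda$. The *critical rate* is
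$$\alpha_n^\star:=\lambda(R_n)^2,\qquad\text{where}\quad \frac{\mathrm dR_t}{\mathrm dt}=\lambda(R_t),\quad R_0=1 .$$
Let $\mathcal P_\lambda$ be the set of positive $C^1$ densities with
$$\limsup_{\|x\|\to\infty}\frac{\hat x\cdot\nabla\log p(x)}{\lambda(\|x\|)}<0,\qquad \limsup_{\|x\|\to\infty}\frac{\hat x\cdot\nabla p(x)}{\|\nabla p(x)\|}<0.\tag{2}$$

The second requirement is the cone condition of the original theorem. The following table gives examples.

| Order of $-\log p$ at radius $R$ | $\lambda(R)$ | Order of $\alpha_n^\star$ |
|---|---|---|
| $R$ or larger | $1$ | $1$ |
| $R/\log R$ | $1/(1+\log R)$ | $(\log n)^{-2}$ |
| $R^a$, $0<a<1$ | $aR^{a-1}$ | $n^{-2(1-a)/(2-a)}$ |
| $(\log R)^2$ | $(1+\log R)/R$ | $(\log n)/n$ |

Heuristically, a fixed chain at radius $R$ drifts at speed $\lambda(R)$, so it needs $\lambda(R)^{-2}$ steps to gain one unit of log-density. Adaptation can counteract this drift if the policy changes appreciably within that time. The comparison should be made at $R_n$, the radius reached after $n$ steps at that speed.

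## 3 Theoretical Assessment

The difficulty is that $\theta_n$ is correlated with $x_n$, so the invariance of each $P_\theta$ does not by itself control the law of $x_n$. Our first result bounds the density of this law for general reversible kernels.

Suppose that the moves of $P_\theta$ away from $x$ have density $J_\theta(x,y)/p(x)$, where $J_\theta$ is symmetric and jointly measurable. For Metropolis–Hastings, $J_\theta(x,y)=\min\{p(x)q_\theta(y|x),\,p(y)q_\theta(x|y)\}$. Fix a symmetric $J>0$ with $\int J(x,y)\,\mathrm dy\le p(x)$, and define
$$\mathcal E(f)=\frac12\iint(f(x)-f(y))^2J(x,y)\,\mathrm dx\,\mathrm dy,\qquad \beta(s)=\sup_{|f|\le1}\{\operatorname{Var}_\pi(f)-s\,\mathcal E(f)\}.$$
The function $\beta$ is non-increasing with values in $[0,1]$. It is the best rate in the weak Poincaré inequality for $\mathcal E$.

An *adaptive chain with speed* $(\delta_n)$ is a process $(x_n,\theta_n)$ in $\mathbb R^d\times\Theta$, adapted to a filtration $(\mathcal F_n)$, such that $x_{n+1}$ has conditional law $P_{\theta_n}(x_n,\cdot)$ given $\mathcal F_n$ and $\|\theta_{n+1}-\theta_n\|\le\delta_n$.

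**Theorem 1 (Stability of reversible adaptive chains).** *Suppose there are $L,\kappa>0$ such that, for all $\theta,\vartheta\in\Theta$:*

1. *(regularity) $J_\theta\le LJ$ and $|J_\theta-J_\vartheta|\le L\|\theta-\vartheta\|J$;*
2. *(coercivity) $\|f\|_2^2-\|P_\theta f\|_2^2\ge\kappa\,\mathcal E(f)$ for all $f\in L^2(\pi)$.*

*Then there is $\epsilon>0$, depending only on $L,\kappa,\Theta$, with the following property. Let $(\delta_n)$ be positive and bounded, with*
$$\sup_n\ \beta(\epsilon/\delta_n)\exp\Big(\frac1\epsilon\sum_{k<n}\delta_k\Big)<\infty.\tag{3}$$
*There is $C<\infty$ such that, for every adaptive chain with this speed, every $n_0$, every $M>0$ and every $E\in\mathcal F_{n_0}$ with $\mathbb P(E,\,x_{n_0}\in\cdot)\le M\pi$, the measures $\mathbb P(E,\,x_n\in\cdot)$ have $\pi$-densities $\rho_n$ satisfying*
$$\sup_{n\ge n_0}\|\rho_n\|_{1+1/(4m)}\le CM .$$

Appendix A.1 gives the proof. It shows that adaptation increases a suitable norm by a factor of at most $1+C\delta_n$ per step, and that under (3) dissipation offsets this increase whenever the norm is large. Applying the theorem to RLMH gives our main result.

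**Theorem 2 (Ergodicity of RLMH below the critical rate).** *Let $p\in\mathcal P_\lambda$, and use either proposal of Section 2.1. There is $c_0>0$, depending only on $p,\lambda,\Theta$ and the proposal family, such that the following holds whenever*
$$\tau\alpha_n\le c_0\,\alpha_n^\star\quad\text{for all sufficiently large }n.$$
*For every $x_0$ and $K>0$ there is $C<\infty$ such that, for every $\theta_0$, every gradient rule, every $n\ge1$ and every measurable $f$ with $|f|\le1$,*
$$\|\mathrm{Law}(x_n)-\pi\|_{\mathrm{TV}}\le C\Big(n^{-K}+\max_{n/2\le k\le n}\alpha_k\Big),\tag{4}$$
$$\mathbb E\Big[\Big(\frac1n\sum_{k<n}f(x_k)-\pi(f)\Big)^2\Big]^{1/2}\le C\Big(\frac1{\sqrt n}+\frac1n\sum_{k<n}\alpha_k\Big).\tag{5}$$
*In particular, RLMH is ergodic if $\alpha_n\to0$, which is automatic when $\lambda(R)\to0$. If $\sum_{n\ge1}\alpha_n/n<\infty$, the averages in (5) converge to $\pi(f)$ almost surely.*

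Appendix A.2 gives the proof.

**Remark 1 (Recovering the original theorem).** In Theorem 2 of Wang et al. (2025), $\hat x\cdot\nabla\log p(x)\to-\infty$ and the cone condition holds. Hence $p\in\mathcal P_\lambda$ with $\lambda\equiv1$ and $\alpha_n^\star=1$. Their learning rate is summable, so it tends to zero, and the projection onto the ball $\Theta$ with centre $\theta_0$ and radius $1+\tau\sum_n\alpha_n$ never acts. Their conditions (i) and (iii) give (1) on this ball. Their conclusion follows, without their assumption that the policy is Lipschitz in $x$.

The next result shows that the order $\alpha_n^\star$ cannot be improved, in any dimension.

**Theorem 3 (Transience of RLMH above the critical rate).** *Let $\lambda$ be a tail function with $\lambda(R)\to0$ and $R\lambda(R)/\log\log R\to\infty$. Let $p$ be a positive $C^1$ density proportional to $e^{-U(\|x\|)}$ outside a compact set. There are a Laplace proposal satisfying (1), with $\Theta$ the unit disc in $\mathbb R^2$, and a constant $C_0$ with the following property. If*
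$$\tau\alpha_n\ge C_0\,\alpha_n^\star\quad\text{for all sufficiently large }n,$$
*then some gradient rule gives $\mathbb P(\|x_n\|\to\infty)>0$, from $\theta_0=(1,0)$ and any $x_0$. In particular, RLMH is not ergodic.*

Appendix A.3 gives the proof. The policy used there is also Lipschitz in $x$. As a consequence of the two theorems, for tails $\exp(-\|x\|^a)$, ergodicity is guaranteed for all the Robbins–Monro schedules $\alpha_n=n^{-\gamma}$, $1/2<\gamma\le1$, exactly when $a\ge2/3$.

**Remark 2 (Failure of simultaneous drift).** Take $\tau\alpha_n=C_0\alpha_n^\star$ in Theorem 3. Adaptation then diminishes, but ergodicity fails. These kernels therefore cannot satisfy the simultaneous drift and minorisation hypotheses of Atchadé and Fort (2010, Corollary 2.2). Theorem 2 nevertheless applies to the same kernels, at a learning rate smaller by only a constant factor.

## 4 Discussion

For targets between polynomial and exponential decay, the tails determine how quickly a state-dependent proposal can safely be learned. Under the mild growth condition of Theorem 3, we have identified this speed up to a constant factor.

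The constants $c_0$ and $C_0$ do not match, and $c_0$ depends on the number of parameters. The gradient rule in Theorem 3 is adversarial, so it limits guarantees that hold for all rules and does not show that any particular estimator fails. Its policy also remains active in the tails, unlike the implementation of Wang et al. (2025), which reverts to a random walk there. Polynomial tails, and Langevin proposals with an unbounded score, lie outside Theorem 2.

## Appendix A: Proofs

Theorems 1–3 are proved in turn. Two elementary lemmas are postponed to Appendix A.4. The positive constants $c,C$ may change from line to line.

### A.1 Proof of Theorem 1

Fix $r\in(1,1+1/(2m)]$. Until the last step of this subsection, constants depend only on $L,\kappa,\Theta,r$. We first show that the dissipation of one step absorbs an error in divergence form.

**Lemma 1 (A perturbed step).** *Let $f,\tilde f\ge0$ be bounded, with*
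$$\tilde f(x)=P_\theta f(x)+\frac1{p(x)}\int F(x,y)J(x,y)\,\mathrm dy .$$
*Suppose $F$ is bounded and antisymmetric, and $|F(x,y)|\le(f(x)+f(y))^{1-r/2}H(x,y)$. Then*
$$\|\tilde f\|_r^r\le\|f\|_r^r-c\,\mathcal E(f^{r/2})+C\iint H^2J .$$

*Proof.* Put $u=f^{r/2}$, $v=\tilde f^{r/2}$ and $Q=\iint(u(y)-v(x))^2\,\pi(\mathrm dx)P_\theta(x,\mathrm dy)$. By reversibility,
$$Q=\|u\|_2^2-\|P_\theta u\|_2^2+\|P_\theta u-v\|_2^2=\|v\|_2^2-\|P_\theta v\|_2^2+\|P_\theta v-u\|_2^2 .$$
Jensen's inequality gives $\|u-P_\theta u\|_2^2\le2L\mathcal E(u)$. With coercivity, these facts yield
$$\mathcal E(u)+\mathcal E(v)+\|u-v\|_2^2\le CQ.\tag{6}$$

Apply Lemma 7(a) with $s=f(y)$ and $t=\tilde f(x)$, and integrate against $\pi(\mathrm dx)P_\theta(x,\mathrm dy)$. Using antisymmetry of $F$, we obtain
$$\|\tilde f\|_r^r\le\|f\|_r^r-(r-1)Q+\frac r2\iint\big(\tilde f(x)^{r-1}-\tilde f(y)^{r-1}\big)FJ .$$
With $b=2(r-1)/r$ we have $\tilde f^{r-1}=v^b$ and $|F|\le2\max\{u(x),u(y)\}^{1-b}H$. By Lemma 7(c), the last term is at most
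$$C\iint H\,\big(|v(x)-v(y)|+|u-v|(x)+|u-v|(y)\big)J\le CQ^{1/2}\Big(\iint H^2J\Big)^{1/2}.$$
Here we used Cauchy–Schwarz, $\int J\,\mathrm dy\le p(x)$ and (6). Young's inequality and (6) finish the proof. ∎

Now fix $n_0$ and $E$ as in the theorem. Each $\rho_n$ exists and is bounded, because regularity gives $\|\rho_{n+1}\|_\infty\le(1+L)\|\rho_n\|_\infty$. Disintegrate
$$\mathbb P(E,\ x_n\in\mathrm dx,\ \theta_n\in\mathrm d\theta)=\pi(\mathrm dx)\,\mu_n(x,\mathrm d\theta),\qquad \mu_n(x,\Theta)=\rho_n(x).$$

We observe $\theta_n$ through noise at every dyadic scale. Let $\zeta_0,\zeta_1,\dots$ be independent, with a fixed smooth density supported in the unit ball of $\mathbb R^m$. Write $\mathbf E$ for expectation over them. Put $\xi_k=h2^{-k}\zeta_k$, where $h>0$ is chosen below, and let $w_j$ be the density of $\sum_{k\ge j}\xi_k$. It is smooth, is supported in the ball of radius $2h2^{-j}$, and satisfies $w_j(z)=2^{jm}w_0(2^jz)$. Define
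$$f_{n,j}(x,z)=\int w_j(z-\theta)\,\mu_n(x,\mathrm d\theta),$$
$$N_n=\sum_{j\ge0}3^{-j}\|f_{n,j}\|_*^r,\qquad D_n=\sum_{j\ge0}3^{-j}\int\mathcal E\big(f_{n,j}(\cdot,z)^{r/2}\big)\,\mathrm dz,$$
where $\|\cdot\|_*$ is the norm of $L^r(\pi\otimes\mathrm{Leb})$.

**Lemma 2 (Energy inequality).** *For a suitable $h$ and all $n\ge n_0$,*
$$c\|\rho_n\|_r^r\le\|f_{n,0}\|_*^r\le N_n\le C\|\rho_n\|_r^r,\tag{7}$$
$$N_{n+1}\le(1+C\delta_n)N_n-cD_n.\tag{8}$$

*Proof.* We have $\rho_n=\int f_{n,0}(\cdot,z)\,\mathrm dz$, and the integrand vanishes outside a fixed compact set of $z$. Hölder's inequality gives the first bound in (7). Minkowski's inequality gives
$$\|f_{n,j}\|_*^r\le\|w_j\|_{L^r}^r\|\rho_n\|_r^r=C2^{jm(r-1)}\|\rho_n\|_r^r,$$
and the last bound in (7) follows. Also $D_n\le2N_n<\infty$. To prove (8), we move the state and then the parameter.

*Moving the state.* Write $f_j=f_{n,j}$, and let $\tilde f_j$ be the corresponding function for the pair $(x_{n+1},\theta_n)$. Extend the kernels to $z\in\mathbb R^m$ by $P_z=P_{\Pi z}$, which preserves both hypotheses. For fixed $x,y$, put
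$$a(z)=J_z(x,y)/J(x,y),\qquad \nu=\mu_n(y,\cdot)-\mu_n(x,\cdot).$$
The function $a$ is bounded by $L$ and is $L$-Lipschitz. By symmetry of $J_\theta$,
$$\tilde f_j(x,z)=f_j(x,z)+\frac1{p(x)}\int\big(w_j*(a\nu)\big)(z)\,J(x,y)\,\mathrm dy .$$
Hence $f_j(\cdot,z)$ and $\tilde f_j(\cdot,z)$ are related as in Lemma 1, with kernel $P_z$ and the bounded antisymmetric function
$$F(x,y)=\big(w_j*(a\nu)\big)(z)-a(z)\,(w_j*\nu)(z).$$

For $k\ge j$ let $S_k=\xi_j+\dots+\xi_{k-1}$, with $S_j=0$, and set $I_k=\mathbf E[a(z-S_k)(w_k*\nu)(z-S_k)]$. Then $I_j=a(z)(w_j*\nu)(z)$. Since $w_j=\mathbf E\,w_k(\cdot-S_k)$,
$$\big|I_k-(w_j*(a\nu))(z)\big|\le2Lh2^{-k}\,(w_j*|\nu|)(z)\longrightarrow0 .$$
Moreover $I_{k-1}=\mathbf E[a(z-S_{k-1})(w_k*\nu)(z-S_k)]$ for $k>j$. Telescoping gives
$$|F(x,y)|\le2Lh\sum_{k>j}2^{-k}\,\mathbf E\big|f_k(y,z-S_k)-f_k(x,z-S_k)\big| .$$

Apply Lemma 7(b), then Cauchy–Schwarz, then Jensen's inequality for the concave map $t\mapsto t^{2-r}$. As $\mathbf Ef_k(x,z-S_k)=f_j(x,z)$, the hypothesis of Lemma 1 holds with
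$$H(x,y)=4Lh\sum_{k>j}2^{-k}\Big(\mathbf E\big|f_k(y,z-S_k)^{r/2}-f_k(x,z-S_k)^{r/2}\big|^2\Big)^{1/2}.$$
Use Cauchy–Schwarz in $k$, with $\sum_{k\ge1}(3/4)^k=3$, and translation invariance in $z$. This gives
$$\int\Big(\iint H^2J\Big)\mathrm dz\le96L^2h^2D_n\qquad\text{for every }j.$$

Now integrate the conclusion of Lemma 1 over $z$ and sum with weights $3^{-j}$. The constants in Lemma 1 do not depend on $h$, so we can fix $h$ small enough that
$$\sum_j3^{-j}\|\tilde f_j\|_*^r\le N_n-cD_n.\tag{9}$$
In particular, $\|\rho_{n+1}\|_r^r\le C\|\tilde f_0\|_*^r\le CN_n$.

*Moving the parameter.* Condition on $x_{n+1}$ and use $\|\theta_{n+1}-\theta_n\|\le\delta_n$. Minkowski's inequality gives
$$\|f_{n+1,j}-\tilde f_j\|_*\le\delta_n\|\nabla w_j\|_{L^r}\|\rho_{n+1}\|_r .$$
Since $s^r-t^r\le rs^{r-1}|s-t|$, scaling yields
$$\|f_{n+1,j}\|_*^r-\|\tilde f_j\|_*^r\le r\delta_n\|w_j\|_{L^r}^{r-1}\|\nabla w_j\|_{L^r}\|\rho_{n+1}\|_r^r\le C\delta_n2^{j(1+m(r-1))}N_n .$$
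These terms are summable against $3^{-j}$, because $2^{1+m(r-1)}\le2^{3/2}<3$. Adding them to (9) proves (8). ∎

*Proof of Theorem 1.* Dividing all densities by $M$, we may assume $\|\rho_{n_0}\|_\infty\le1$, and hence $\|\rho_n\|_1\le1$. Let $A_n=\sum_{k<n}\delta_k$ and $\bar r=1+1/(2m)$. Lemma 2 with exponent $\bar r$ gives
$$\|\rho_n\|_{\bar r}^{\bar r}\le Ce^{CA_n}.\tag{10}$$

From now on use the exponent $r=1+1/(4m)$. Let $f\ge0$ be bounded and $s,t>0$. Apply the definition of $\beta$ to $\min(f,t)^{r/2}$. Truncation does not increase $\mathcal E$, so
$$\|f\|_r^r\le\|f\|_1^r+s\,\mathcal E(f^{r/2})+\beta(s)\,t^r+t^{r-\bar r}\|f\|_{\bar r}^{\bar r}.$$
Take $f=f_{n,0}(\cdot,z)\le C\rho_n$, and choose $t$ so that $t^{\bar r-r}$ equals the exponential in (10). Integrating over the compact range of $z$ and using (7), we find $C_1$ such that
$$N_n\le C_1\big(1+sD_n+\beta(s)e^{C_1A_n}\big)\qquad\text{for all }s>0 .$$

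Let $C_2,c_2$ be the constants in (8). Choose $\epsilon=\min\{1/C_1,\ c_2/(2C_1C_2)\}$ and $s=\epsilon/\delta_n$. By (3), there is $M_1<\infty$, independent of the chain, $n_0$ and $E$, with
$$N_n\le M_1+C_1\epsilon D_n/\delta_n .$$
If $N_n\ge2M_1$, then $C_2\delta_nN_n\le c_2D_n$, so $N_{n+1}\le N_n$. Otherwise $N_{n+1}\le2M_1(1+C_2\sup_k\delta_k)$. Since $N_{n_0}\le C$, the sequence $(N_n)$ is uniformly bounded, and (7) completes the proof. ∎

### A.2 Proof of Theorem 2

We check the hypotheses of Theorem 1, estimate $\beta$, and then turn stability into error bounds.

Since $R\lambda(R)\to\infty$, we have $U(R)/\log R\to\infty$. Integrating (2) along rays gives $p(x)\le Ce^{-cU(\|x\|)}$ for $\|x\|\ge1$. Consequently $p$ is bounded, and
$$\int p^{1/2}\,\mathrm dx<\infty,\qquad \pi(\|x\|>R)\le Ce^{-cU(R)}.\tag{11}$$

**Lemma 3 (Regularity and coercivity).** *The two hypotheses of Theorem 1 hold with $J(x,y)=\min\{p(x),p(y)\}\,\chi(y-x)$, for a bounded, positive, continuous, symmetric probability density $\chi$. Moreover, the rejection probability of $P_\theta$ at $x$ is at most some $\varrho<1$, uniformly in $\theta$ and $x$.*

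*Proof.* Write $z=y-x$ and $\mathcal E_\theta(f)=\langle f,(I-P_\theta)f\rangle=\frac12\iint(f(x)-f(y))^2J_\theta$. For both proposals, $q_\theta(y|x)\ge c$ when $\|z\|\le1$. We first prove regularity and the comparison $\mathcal E\le C\mathcal E_\theta$.

*Laplace case.* Take $\chi(z)\propto\exp(-\|\Sigma^{-1/2}z\|_{\ell^1})$. By (1) and the triangle inequality, $cJ\le J_\theta\le CJ$ and $|\log J_\theta-\log J_\vartheta|\le C\|\theta-\vartheta\|$. Both claims follow.

*Gaussian case.* The mean and covariance of $z$ range over a compact convex set of non-degenerate parameters. The mean value theorem therefore gives, for some $c_1>0$,
$$q_\theta(y|x)\le Ce^{-2c_1\|z\|^2},\qquad |q_\theta(y|x)-q_\vartheta(y|x)|\le C\|\theta-\vartheta\|e^{-2c_1\|z\|^2}.$$
Since $\log p$ is Lipschitz, $\max\{p(x),p(y)\}\le e^{C\|z\|}\min\{p(x),p(y)\}$. Regularity follows with $\chi\propto e^{-c_1\|z\|^2}$.

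For $k-1<\|z\|\le k$, put $y_i=x+iz/k$. Then
$$p(x)(f(x+z)-f(x))^2\le ke^{Ck}\sum_{i<k}\min\{p(y_i),p(y_{i+1})\}\,(f(y_{i+1})-f(y_i))^2 .$$
Integrate, changing variables from $(x,z)$ to $(y_i,z/k)$ in the $i$th term. This gives $\mathcal E(f)\le C\sum_{k\ge1}k^{d+2}e^{Ck-c_1(k-1)^2}\mathcal E_\theta(f)$, and the series converges.

*Coercivity.* Let $A_{t,w}=\{x:p(x)>t,\ \|x-w\|\le1/2\}$ and
$$J^0(x,y)=\int_0^\infty\!\!\int 1_{A_{t,w}}(x)1_{A_{t,w}}(y)\,\mathrm dw\,\mathrm dt .$$
This kernel is positive semidefinite. It equals $\min\{p(x),p(y)\}$ times the volume of the intersection of the balls of radius $1/2$ about $x$ and $y$. Hence $J_\theta\ge cJ^0$.

Also $\int J^0(x,y)\,\mathrm dy\ge cp(x)$. This follows from Lemma 8(a) for large $x$, and from continuity and positivity on compact sets. It gives the bound on rejection, and also
$$\langle f,(I+P_\theta)f\rangle\ge\frac12\iint(f(x)+f(y))^2J_\theta\ge c\iint\big(f(x)^2+f(x)f(y)\big)J^0\ge c\|f\|_2^2 .$$
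By the spectral theorem, $I-P_\theta^2\succeq c(I-P_\theta)$. Coercivity now follows from $\mathcal E\le C\mathcal E_\theta$. ∎

**Lemma 4 (Weak Poincaré inequality).** *There are $C_3,c_3>0$ with $\beta(C_3\lambda(R)^{-2})\le C_3e^{-c_3U(R)}$ for all $R\ge1$. In particular, $\beta$ decays faster than every power.*

*Proof.* Take $R^\circ$ and the balls $B_x$ from Lemma 8. Since $\beta\le1$, we may assume $R>R^\circ$. Let $S_0=\{\|x\|\le R^\circ\}$, $S=\{R^\circ<\|x\|\le R\}$ and $Tx=x-\hat x$. Write $\|f\|_A^2=\int_Af^2\,\mathrm d\pi$.

Given $|f|\le1$, subtract its $\pi$-average over $S_0$, so that now $|f|\le2$. On $S_0\times S_0$ we have $J\ge c\,p(x)p(y)$. Hence $\|f\|_{S_0}^2\le C\mathcal E(f)$.

For $x\in S$, average the inequality
$$(f(x)-f(Tx))^2\le2(f(x)-f(y))^2+2(f(y)-f(Tx))^2$$
over $y\in B_x$. By Lemma 8, both $J(x,y)$ and $J(y,Tx)$ are at least $cp(x)$. The map $T$ is injective on $S$, and its inverse has Jacobian $(\|x\|/(\|x\|-1))^{d-1}\le2^{d-1}$. It follows that $\|f-f\circ T\|_S^2\le C\mathcal E(f)$.

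The same change of variables and Lemma 8(b) give
$$\|f\circ T\|_S\le e^{-c\lambda(R)}\big(\|f\|_S+\|f\|_{S_0}\big).$$
Thus $(1-e^{-c\lambda(R)})\|f\|_S\le C\mathcal E(f)^{1/2}$. As $\lambda$ is bounded,
$$\operatorname{Var}_\pi(f)\le C\lambda(R)^{-2}\mathcal E(f)+4\pi(\|x\|>R),$$
and (11) proves the first claim. The second follows from $\lambda(R)\ge\lambda(1)/R$ and $U(R)/\log R\to\infty$. ∎

**Lemma 5 (Fixed kernels).** *For all $K>0$ and $\eta\in(0,1]$ there is $C$ such that, for all $|f|\le1$, $k\ge0$, $x$, $\theta$ and $\vartheta$, with $\bar f=f-\pi(f)$,*
$$|P_\theta^k\bar f(x)|\le\frac{C\,p(x)^{-\eta}}{(1+k)^K},\qquad |(P_\theta^k-P_\vartheta^k)\bar f(x)|\le\frac{C\|\theta-\vartheta\|\,p(x)^{-\eta}}{(1+k)^K}.$$

*Proof.* Let $\varepsilon_k$ denote sequences that decay faster than every power and do not depend on $f,x,\theta,\vartheta$. Put $v_k=\|P_\theta^k\bar f\|_2^2$. Coercivity gives $v_{k+1}\le v_k-(\kappa/s)(v_k-\beta(s))$. Hence $v_k\le\beta(s)+e^{-\kappa k/s}$ for $s\ge\kappa$. Taking $s=\kappa+\sqrt k$ shows that $\|P_\theta^k\bar f\|_1\le\varepsilon_k$.

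The accepted part of $P_\theta(x,\cdot)$ is at most $Cp(x)^{-1}\pi$. Splitting at the first acceptance and using invariance of $\pi$,
$$P_\theta^j(x,A)\le\varrho^j1_A(x)+Cp(x)^{-1}\pi(A).\tag{12}$$
Integrate $|P_\theta^{k-j}\bar f|$ against (12) with $j=\lfloor k/2\rfloor$. Since $p$ is bounded,
$$|P_\theta^k\bar f(x)|\le\varepsilon_k/p(x).\tag{13}$$

Next write $(P_\theta^k-P_\vartheta^k)\bar f=\sum_{j<k}P_\theta^je_j$, where $e_j=(P_\theta-P_\vartheta)u_j$ and $u_j=P_\vartheta^{k-1-j}\bar f$. Let $\Delta=\|\theta-\vartheta\|$. We have $\pi(e_j)=0$, and regularity gives
$$|e_j|\le C\Delta,\qquad |e_j(x)|\le C\Delta\big(|u_j(x)|+\|u_j\|_1/p(x)\big),\qquad \|e_j\|_1\le C\Delta\|u_j\|_1 .$$
For $j\ge k/2$, apply (13) to $e_j$, suitably rescaled. For $j<k/2$, apply (12) and the bounds already obtained for $u_j$. In both cases $|P_\theta^je_j(x)|\le\Delta\varepsilon_k/p(x)$. Hence
$$|(P_\theta^k-P_\vartheta^k)\bar f(x)|\le\Delta\min\{Ck,\ \varepsilon_k/p(x)\}.$$
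Both claims follow from $|P_\theta^k\bar f|\le2$ and $\min(s,t)\le s^{1-\eta}t^\eta$. ∎

*Proof of Theorem 2.* *Stability.* Take $\epsilon$ from Theorem 1 and set $c_0=\epsilon\min\{1/C_3,c_3\}$. RLMH has speed $\delta_n=\max\{\tau\alpha_n,c_0\alpha_n^\star\}$, which equals $c_0\lambda(R_n)^2$ for large $n$. Since $\lambda(R_t)$ is non-increasing,
$$\sum_{k<n}\delta_k\le C+c_0\int_0^n\lambda(R_t)^2\,\mathrm dt=C+c_0U(R_n).$$
For large $n$, Lemma 4 gives $\beta(\epsilon/\delta_n)\le C_3e^{-c_3U(R_n)}$. Thus (3) holds.

Let $E_j$ be the event that the chain first leaves $x_0$ at time $j$. Then $\mathbb P(E_j,\,x_j\in\cdot)\le C\varrho^{j-1}p(x_0)^{-1}\pi$. Apply Theorem 1 to each $E_j$ and sum. The law of $x_n$ is an atom at $x_0$ plus a part whose density is bounded in $L^{1+1/(4m)}(\pi)$, uniformly in $n$ and in the gradient rule. With $\eta=1/(16m+4)$, Hölder's inequality and (11) give
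$$\sup_n\mathbb E\,p(x_n)^{-2\eta}\le C.\tag{14}$$

*Total variation.* Since $x_k$ has conditional law $P_{\theta_{k-1}}(x_{k-1},\cdot)$, telescoping gives
$$\mathbb E\bar f(x_n)=P_{\theta_0}^n\bar f(x_0)+\sum_{k=1}^{n-1}\mathbb E\big[(P_{\theta_k}^{n-k}-P_{\theta_{k-1}}^{n-k})\bar f(x_k)\big].$$
By Lemma 5 and (14), its absolute value is at most
$$Cn^{-K}+C\sum_{k=1}^{n-1}\alpha_{k-1}(1+n-k)^{-K-2}.$$
The sequence $(\alpha_k)$ is bounded, so splitting the sum at $k-1=n/2$ proves (4).

*Averages.* Let $F_\theta=\sum_{k\ge0}P_\theta^k\bar f$. Lemma 5 gives $|F_\theta|\le Cp^{-\eta}$ and $|F_\theta-F_\vartheta|\le C\|\theta-\vartheta\|p^{-\eta}$. By (11), (12) and dominated convergence, $F_\theta-P_\theta F_\theta=\bar f$. Therefore
$$\begin{aligned}\sum_{k<n}\bar f(x_k)={}&\sum_{k<n}\big[F_{\theta_k}(x_{k+1})-P_{\theta_k}F_{\theta_k}(x_k)\big]+\sum_{k<n}(F_{\theta_{k+1}}-F_{\theta_k})(x_{k+1})\\&+F_{\theta_0}(x_0)-F_{\theta_n}(x_n).\end{aligned}$$
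By (14), the first sum is a martingale with increments bounded in $L^2$. The $k$th term of the second sum has $L^2$ norm at most $C\alpha_k$, and the boundary terms are bounded in $L^2$. This proves (5).

Finally suppose $\sum_{n\ge1}\alpha_n/n<\infty$, and divide by $n$. The three parts tend to zero almost surely, by the martingale strong law, Kronecker's lemma and the Borel–Cantelli lemma respectively. ∎

### A.3 Proof of Theorem 3

The policy makes the acceptance rate oscillate as a function of $\log p$. The gradient rule shifts the phase of this oscillation, keeping the chain where outward moves are favoured.

Write $p\propto e^{-V}$, with $V(x)=U(\|x\|)$ for large $x$. The function $V$ is Lipschitz. Take $\Sigma=I$, let $e_1$ be the first basis vector, and set
$$\phi_\theta(x)=x+\psi_\theta(x)e_1,\qquad \psi_\theta(x)=4-3\big(\theta^{(1)}\sin V(x)-\theta^{(2)}\cos V(x)\big).$$
This satisfies (1) on the unit disc. If $\theta=(\cos\varphi,\sin\varphi)$ and $u=V(x)-\varphi$, then $\psi_\theta(x)=\Psi(u):=4-3\sin u\in[1,7]$.

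Let $G(u)=4+3\cos u-\cos^2u$. Then $0\le G\le6$ and $G'(u)=-(3-2\cos u)\sin u$, so $|G'|\le5$. Define
$$\Gamma(u)=e^{-\Psi(u)}\big[G''(u)+(3\cos u-1)(1+G'(u))\big]+MG'(u)^2 .$$
The function $G'$ vanishes only where $\cos u=\pm1$, and there the bracket equals $1$. By periodicity and continuity, we can fix $M$ so large that $\min\Gamma>0$.

Consider the step
$$x'\sim P_\theta(x,\cdot),\qquad \varphi'=\varphi-M\lambda(\|x\|)^2G'(V(x)-\varphi),\tag{15}$$
and the function $W(x,\varphi)=V(x)+G(V(x)-\varphi)$.

**Lemma 6 (Outward drift).** *There are $\epsilon,\eta>0$ such that, for all $\varphi$ and all sufficiently large $\|x\|$, the increment $\Delta W$ of $W$ under (15) satisfies*
$$\mathbb E\,e^{-\epsilon\Delta W}\le e^{-\eta\lambda(\|x\|)^2}.$$

*Proof.* Put $\ell=\lambda(\|x\|)$, $\chi(z)=2^{-d}e^{-\|z\|_{\ell^1}}$ and $t=V(x+z)-V(x)$. All asymptotics are as $\|x\|\to\infty$, uniformly in $\varphi$ and $\hat x$. For a displacement $z$, with $z=0$ on rejection,
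$$\Delta W=t+G(u+t)-G(u)+M\ell^2G'(u)^2+O\big(\ell^2(|t|+\ell^2)\big),\qquad |\Delta W|\le6|t|+25M\ell^2.\tag{16}$$

Accepted displacements have a density $k(z)\le e^7\chi(z)$. As $V$ is Lipschitz, the region $\|z\|>\ell^{-1/4}$ contributes $o(\ell^2)$ to $\mathbb E|\Delta W|$. The same holds for $\mathbb E[(\Delta W)^2e^{\epsilon_0|\Delta W|}]$, if $\epsilon_0>0$ is small enough.

Now let $\|z\|\le\ell^{-1/4}$, which is at most $\|x\|/2$ for large $x$. The monotonicity conditions on $\lambda$ give $\lambda(R/2)\le2\lambda(R)$ and $|\lambda'(R)|\le\lambda(R)/R$. On the segment from $x$ to $x+z$ we therefore have $\|\nabla V\|\le2\ell$ and $\|\nabla^2V\|\le4\ell/\|x\|=o(\ell^2)$. Hence
$$|t|\le2\ell\|z\|,\qquad t=\ell\,\hat x\cdot z+o(\ell^2)\|z\|^2 .$$

Let $\omega=t+\Psi(u+t)-\Psi(u)$, so that $|\omega|\le4|t|\le8\ell^{3/4}$. The identity $|z_1|-|z_1-\psi|=2\min(z_1^+,\psi)-\psi$, valid for $\psi\ge0$, gives $k(z)=\chi(z)e^{-\Psi(u)+Y}$, where
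$$Y=\min\big\{2\min(z_1^+,\Psi(u)),\ \ 2\min(z_1^-,\Psi(u+t))-\omega\big\}.$$
Always $|Y|\le|\omega|$. For small $\ell$, we have $Y=-\omega1_{z_1>0}$ whenever $|z_1|\ge4\ell^{3/4}$. Since $\omega=(1-3\cos u)t+O(t^2)$,
$$k(z)=\chi(z)e^{-\Psi(u)}\Big[1+(3\cos u-1)\,\ell\,(\hat x\cdot z)1_{z_1>0}+O(\ell^2\|z\|^2)+O(\ell\|z\|)1_{|z_1|<4\ell^{3/4}}\Big].$$
Taylor's theorem also gives
$$t+G(u+t)-G(u)=(1+G'(u))\,\ell\,\hat x\cdot z+\tfrac12G''(u)\,\ell^2(\hat x\cdot z)^2+o(\ell^2)(1+\|z\|^3).$$

The density $\chi$ is symmetric with covariance $2I$, so
$$\int(\hat x\cdot z)\,\chi=0,\qquad \int(\hat x\cdot z)^2\chi=2,\qquad \int_{z_1>0}(\hat x\cdot z)^2\chi=1 .$$
Multiply the two expansions, integrate, and use (16). This yields $\mathbb E\Delta W=\ell^2\Gamma(u)+o(\ell^2)$.

By (16), also $\mathbb E[(\Delta W)^2e^{\epsilon_0|\Delta W|}]\le C\ell^2$. For $\epsilon\le\epsilon_0$ and large $\|x\|$, it follows that
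$$\mathbb E\,e^{-\epsilon\Delta W}\le1-\tfrac12\epsilon\ell^2\min\Gamma+C\epsilon^2\ell^2 .$$
Choosing $\epsilon$ small proves the lemma. ∎

*Proof of Theorem 3.* Fix $\gamma\in(0,1]$ with $4\epsilon\gamma\le\eta$, and let $b_n=R_{\gamma n}$, which tends to infinity. Let $n_0\ge1$ be large. The gradient rule keeps $\theta_n=(\cos\varphi_n,\sin\varphi_n)$ on the unit circle. It performs the phase update (15) when $n\ge n_0$ and $\|x_n\|\ge b_n$, and sets $g_n=0$ otherwise.

*The rule is admissible.* The map $t\mapsto R_t$ is concave, so $b_n\ge\gamma R_n$. Since $R\lambda(R)$ is non-decreasing, $\lambda(b_n)\le\lambda(R_n)/\gamma$. Hence
$$\|\theta_{n+1}-\theta_n\|\le5M\lambda(b_n)^2\le C_0\alpha_n^\star,\qquad C_0:=5M/\gamma^2 .$$
Thus $g_n=(\theta_{n+1}-\theta_n)/\alpha_n$ has norm at most $\tau$ for $n\ge n_0$.

*The chain can escape.* Let $\sigma=\inf\{n\ge n_0:\|x_n\|<b_n\}$ and $Z_n=\exp\{\epsilon(U(b_n)-W(x_n,\varphi_n))\}$. We have $U(b_{n+1})-U(b_n)\le\gamma\lambda(b_n)^2$. For $n_0\le n<\sigma$, Lemma 6 gives
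$$\mathbb E[Z_{n+1}|\mathcal F_n]\le Z_n\exp\big\{\epsilon\gamma\lambda(b_n)^2-\eta\lambda(\|x_n\|)^2\big\}.$$
If $\|x_n\|\le2b_n$, then $\lambda(\|x_n\|)\ge\lambda(b_n)/2$ and the exponent is non-positive. Otherwise
$$W(x_n,\varphi_n)-U(b_n)\ge U(2b_n)-U(b_n)\ge b_n\lambda(b_n)/2 .$$
In both cases
$$\mathbb E[Z_{n+1}|\mathcal F_n]\le Z_n+s_n,\qquad s_n:=C\lambda(b_n)^2e^{-\epsilon b_n\lambda(b_n)/2}.$$
The last expression is non-increasing as a function of $b_n$. Comparing with an integral and substituting $R=R_{\gamma t}$,
$$\sum_{n\ge1}s_n\le C\int_1^\infty\lambda(R)e^{-\epsilon R\lambda(R)/2}\,\mathrm dR\le C\int_1^\infty e^{-\epsilon R\lambda(R)/4}\,\frac{\mathrm dR}R<\infty,$$
because $R\lambda(R)/\log\log R\to\infty$.

Thus $Z_{n\wedge\sigma}+\sum_{k\ge n}s_k$, $n\ge n_0$, is a non-negative supermartingale. If $n_0$ is large and $\sigma<\infty$, then $V(x_\sigma)\le U(b_\sigma)$, so $Z_\sigma\ge e^{-6\epsilon}$. Consequently
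$$\mathbb P(\sigma<\infty\,|\,\mathcal F_{n_0})\le e^{6\epsilon}\Big(Z_{n_0}+\sum_{k\ge n_0}s_k\Big).$$
Choose $n_0$ so that $e^{6\epsilon}\sum_{k\ge n_0}s_k\le1/4$. Accepted moves have an everywhere positive density, so with positive probability $\|x_{n_0}\|$ is large enough that $e^{6\epsilon}Z_{n_0}\le1/4$. Hence $\mathbb P(\sigma=\infty)>0$, and on this event $\|x_n\|\ge b_n\to\infty$. The laws of $x_n$ are then not tight, so they cannot converge to $\pi$. ∎

### A.4 Auxiliary Lemmas

**Lemma 7 (Scalar inequalities).** *Let $1<r<2$ and $0<b<1$. For non-negative arguments:*

(a) $s^r-t^r-rt^{r-1}(s-t)\ge(r-1)(s^{r/2}-t^{r/2})^2$.

(b) $|s-t|\le2(s+t)^{1-r/2}|s^{r/2}-t^{r/2}|$.

(c) $\max(u_1,u_2)^{1-b}|v_1^b-v_2^b|\le2(|v_1-v_2|+|u_1-v_1|+|u_2-v_2|)$.

*Proof.* For (a), the case $t=0$ is clear, so take $t=1$ by homogeneity and put $y=s^{r/2}$. The claim becomes $(2-r)y^2+2(r-1)y\ge ry^{2/r}$, which is the weighted arithmetic–geometric mean inequality.

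Part (b) is the mean value theorem for $y\mapsto y^{2/r}$.

For (c), put $\bar u=\max(u_1,u_2)$ and assume $v_1\ge v_2$. If $\bar u\le2v_1$, the left side is at most $2v_1^{1-b}(v_1^b-v_2^b)\le2(v_1-v_2)$. Otherwise it is at most $\bar u\le2(\bar u-v_1)\le2\max_i|u_i-v_i|$. ∎

**Lemma 8 (Geometry of the tails).** *Let $p\in\mathcal P_\lambda$. There are $R^\circ\ge2$, $\delta\in(0,1/4]$ and $c>0$ such that, for $\|x\|\ge R^\circ$:*

(a) *$p\ge p(x)$ on the ball $B_x$ with centre $x-\hat x/2$ and radius $\delta$.*

(b) $p(x)\big(\|x\|/(\|x\|-1)\big)^{d-1}\le e^{-c\lambda(\|x\|)}\,p(x-\hat x)$.

*Proof.* By (2), there is $\epsilon_1\in(0,1]$ with $\hat w\cdot\nabla p(w)\le-\epsilon_1\|\nabla p(w)\|$ for large $w$. Take $\delta=\epsilon_1/8$. For $y\in B_x$, the unit vector $\xi$ pointing from $y$ to $x$ satisfies $\|\xi-\hat x\|\le4\delta$. Every $w$ on the segment from $y$ to $x$ satisfies $\|\hat w-\hat x\|\le2/\|x\|$. Hence $\xi\cdot\nabla p(w)\le0$ for large $\|x\|$, which proves (a).

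For (b), integrate the first condition in (2) from $x-\hat x$ to $x$. As $\lambda$ is non-increasing, $p(x)\le e^{-2c\lambda(\|x\|)}p(x-\hat x)$ for some $c>0$. The logarithm of the remaining factor is at most $(d-1)/(\|x\|-1)=o(\lambda(\|x\|))$. ∎
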